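\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}

\title[Impulse control with dynamic boundary conditions]
{A short proof of impulse null approximate controllability for the heat equation with dynamic boundary conditions in convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the observation estimate at one time for the heat equation with dynamic boundary conditions and surface diffusion in a bounded convex $C^2$ domain. We deduce impulse null approximate controllability with a bound on its cost. Both theorems are due to Chorfi, El Guermai, Maniar and Zouhair. Our proof takes the strength of a Gaussian weight as the time variable. A rescaled frequency then decays to a small level, and Chebyshev's inequality puts half of the weighted mass in the observation region. The commutator formula and the three-time convexity inequality of the original proof are not needed.
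\end{abstract}

\maketitle

\section{Introduction}

When a body has a thin coating that stores and conducts heat, its temperature satisfies an evolution equation on the boundary as well as in the interior. We consider the problem of bringing both temperatures close to zero by one pulse in a small interior region.

Let $\Omega\subset\mathbb{R}^n$ be a bounded convex domain with $C^2$ boundary $\Gamma$, let $\omega\Subset\Omega$ be open and nonempty, and let $0<\tau<T$. The controlled system is
\begin{equation}\label{eq:control}
\begin{cases}
\partial_t\psi-\Delta\psi=0 & \text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma} & \text{on }\Gamma\times((0,T)\setminus\{\tau\}),\\
\Psi(\tau)=\Psi(\tau^-)+(\mathds{1}_\omega h,0),\\
\Psi(0)=\Psi^0,
\end{cases}
\end{equation}
with state $\Psi=(\psi,\psi_\Gamma)$ and control $h\in L^2(\omega)$. Here $\nu$ is the outer unit normal and $\Delta_\Gamma=\dv_\Gamma\nabla_\Gamma$ is the Laplace--Beltrami operator. If $n=1$, all tangential derivatives are zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $\mathbb{L}^2=L^2(\Omega)\times L^2(\Gamma)$.

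Observability of the heat equation over a time interval goes back to \cite{LR,FI}. Control by one pulse requires an observation at a single time, see \cite{PWX}. Under Dirichlet conditions, Phung and Wang \cite{PW} obtained such an estimate in convex domains from the parabolic frequency function of \cite{Po,EFV}. A version of the method based on logarithmic convexity was developed in \cite{BaP,Ph}, and Buffe and Phung \cite{BuP} adapted it to Neumann conditions.

For dynamic boundary conditions, null controllability by controls distributed in time was proved in \cite{MMS}. The two theorems below are the main results of Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ}. The same authors treated an interval in \cite{CEMZ1}, and they removed the convexity assumption in \cite{CEMZ2} by localizing the computation of \cite{CEMZ}. Our purpose is to simplify the proof in the setting of \cite{CEMZ}.

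\begin{theorem}\label{thm:obs}
Let $\Omega$ be a bounded convex domain of class $C^2$ and let $\omega\Subset\Omega$ be open and nonempty. There are $\mu,K>0$ and $\beta\in(0,1)$, depending only on $\Omega$ and $\omega$, such that
\begin{equation}\label{eq:obs}
\|U(T)\|\le\Big(\mu\,\e^{K/T}\|u(T)\|_{L^2(\omega)}\Big)^{\beta}\|U(0)\|^{1-\beta}
\end{equation}
for every $T>0$ and every solution $U=(u,u_\Gamma)$, with $U(0)\in\mathbb{L}^2$, of
\begin{equation}\label{eq:free}
\begin{cases}
\partial_tu-\Delta u=0 & \text{in }\Omega\times(0,T),\\
\partial_tu_\Gamma-\Delta_\Gamma u_\Gamma+\partial_\nu u=0,\quad u_\Gamma=u_{|\Gamma} & \text{on }\Gamma\times(0,T).
\end{cases}
\end{equation}
\end{theorem}

By duality this gives the control result. Its terms are defined in Section~\ref{sec:control}.

\begin{theorem}\label{thm:control}
Under the same assumptions, system \eqref{eq:control} is null approximate impulse controllable at time $T$ whenever $0<\tau<T$. With $\delta=(1-\beta)/\beta$, the cost satisfies
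\[
\mathcal{K}(T,\varepsilon)\le\mu\,\e^{K/(T-\tau)}\varepsilon^{-\delta}\qquad\text{for all }\varepsilon>0.
\]
\end{theorem}

We prove Theorem~\ref{thm:obs} as follows. Put the origin in $\omega$, multiply the solution by $\e^{-s|x|^2/2}$, normalize it in $\mathbb{L}^2$, and let $s$ increase with time. In the variable $s$, the resulting function $f$ solves an equation whose potential does not depend on $s$. Its frequency $\N$ dominates the second moment of the probability density $f^2$, and it satisfies
\[
s\N'\le-\gamma(\N-\eta)
\]
with $\gamma>0$ and $\eta$ small. Hence half of the mass of $f^2$ ends up in $\omega$, and this is the observation estimate. Two parts of the proof in \cite{CEMZ} disappear.
\begin{itemize}
\item Steps 2--4 there compute a commutator exactly, by way of third derivatives of the solution, and then estimate the ten resulting integrals. Here the two short inequalities of Section~\ref{sec:weight} suffice, and they hold for every function in the domain of the generator. We also avoid the surface bi-Laplacian of the weight, which need not be bounded when $\Gamma$ is only $C^2$.
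\item Steps 5--7 there invoke the three-time convexity inequality of \cite[Proposition~3]{BuP}, compare the weights at the three times, and absorb the contribution of $\overline\Omega\setminus\omega$. Here the mean value theorem and Chebyshev's inequality do this work, and no term is left to absorb.
\end{itemize}

The argument is still a frequency function argument, and it borrows several ideas. The splitting of the conjugated operator into symmetric and antisymmetric parts follows \cite{EKPV,Ph}. Up to the change of variable, the weight is that of \cite{CEMZ}, and our constant $1/k$ plays the role of the small parameter of \cite{BuP,CEMZ}. Pairing the two parts directly by a Rellich identity is done in \cite[Proposition~2]{BuP} for the Neumann problem. The two boundary terms with a favourable sign were identified in \cite{CEMZ}. Localization by a bound on the final frequency appears in \cite{EFV,PW}, where it rests on a Hardy-type inequality, and the choice of the last parameter in terms of $\log(\|U(0)\|/\|U(T)\|)$ is as in \cite{PW}. The passage to controllability is the usual penalized duality argument \cite{PWX,CEMZ}.

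Section~\ref{sec:prelim} fixes the notation and recalls well-posedness, the only result that we quote. Theorem~\ref{thm:obs} is proved in Section~\ref{sec:obs} and Theorem~\ref{thm:control} in Section~\ref{sec:control}. Section~\ref{sec:remarks} records two by-products.

\section{Preliminaries}\label{sec:prelim}

We regard a pair $(f,f_\Gamma)\in\mathbb{L}^2$ as one function $f$ on $\overline\Omega$, square integrable for the measure $\mathrm{d}m=\mathrm{d}x+\mathrm{d}S$. Let $\mathbb{H}^2$ be the space of pairs in $H^2(\Omega)\times H^2(\Gamma)$ with $f_\Gamma=f_{|\Gamma}$. For $f\in\mathbb{H}^2$ put
\[
Df=\begin{cases}\nabla f&\text{in }\Omega,\\ \nabla_\Gamma f&\text{on }\Gamma,\end{cases}
\qquad
\A f=\begin{cases}\Delta f&\text{in }\Omega,\\ \Delta_\Gamma f-\partial_\nu f&\text{on }\Gamma.\end{cases}
\]
Green's formula gives $-\langle\A f,f\rangle=\|Df\|^2$.

The operator $\A$ with domain $\mathbb{H}^2$ is self-adjoint and nonpositive in $\mathbb{L}^2$; see \cite{MMS} and \cite[Section~2]{CEMZ}.\footnote{A $C^2$ boundary is enough. If $f$ is in the domain of the self-adjoint operator defined by the form $\|Df\|^2$, then $\Delta f\in L^2(\Omega)$. Trace theorems and elliptic regularity give in turn $\partial_\nu f\in H^{-1/2}(\Gamma)$, $f_\Gamma\in H^{3/2}(\Gamma)$, $f\in H^2(\Omega)$ and $f_\Gamma\in H^2(\Gamma)$.}
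Thus the solution $U(t)=\e^{t\A}U(0)$ of \eqref{eq:free} is smooth in $t>0$ with values in $\mathbb{H}^2$, and $\|U(t)\|$ is nonincreasing. The mild solution of \eqref{eq:control} satisfies
\begin{equation}\label{eq:mild}
\Psi(T)=\e^{T\A}\Psi^0+\e^{(T-\tau)\A}\mathds{1}_\omega h.
\end{equation}

After a translation, there is $r\in(0,1]$ with $\{|x|<r\}\subset\omega$. Let $x\in\Gamma$. By convexity, $(y-x)\cdot\nu(x)\le0$ for all $y\in\overline\Omega$. The choice $y=r\nu(x)$ gives
\begin{equation}\label{eq:p}
p(x):=x\cdot\nu(x)\ge r\qquad\text{on }\Gamma.
\end{equation}
Note that $p\in C^1(\Gamma)$. Inside $\Omega$ we set $p=0$ and $Dp=0$.

\section{The observation estimate by decay of a rescaled frequency}\label{sec:obs}

Unless another dependence is indicated, constants depend only on $\Omega$ and $\omega$.

\subsection{The weight function}\label{sec:weight}

Let
\[
\varphi(x)=\tfrac12|x|^2,\qquad R=\max_{\overline\Omega}\varphi,\qquad X=D\varphi,\qquad \B f=2X\cdot Df+(\A\varphi)f.
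\]
Then $X=x$ in $\Omega$ and $X=x-p\nu$ on $\Gamma$, so $|X|^2+p^2=2\varphi$ on all of $\overline\Omega$. For $f\in\mathbb{H}^2$ and $s\in\mathbb{R}$, the product rule gives
\begin{equation}\label{eq:conj}
\e^{-s\varphi}\A(\e^{s\varphi}f)=\A f+s\B f+s^2|X|^2f.
\end{equation}
We need two inequalities for $\B$.

\begin{lemma}\label{lem:A}
There is $C_0>0$ with the following property. For each $\alpha\in(0,1]$ there is $C_\alpha>0$ such that every $f\in\mathbb{H}^2$ with $\|f\|=1$ satisfies
\[
-\langle\A f,\B f\rangle\le C_0\|Df\|^2+\alpha\|\A f\|+C_\alpha.
\]
\end{lemma}

\begin{proof}
The field $X$ is $C^1$ on each of the manifolds $M=\Omega$ and $M=\Gamma$. On both we have Rellich's identity
\begin{multline*}
2(X\cdot Df)\Delta_Mf=\dv_M\big(2(X\cdot Df)Df-|Df|^2X\big)\\
+(\dv_MX)|Df|^2-2DX(Df,Df).
\end{multline*}
The last two terms are bounded by $C|Df|^2$. The divergence has integral zero over $\Gamma$. Its integral over $\Omega$ equals the integral over $\Gamma$ of
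\[
2(x\cdot\nabla f)\partial_\nu f-p|\nabla f|^2=2(X\cdot Df)\partial_\nu f+p(\partial_\nu f)^2-p|Df|^2.
\]
Add the two integrated identities and move the term $2(X\cdot Df)\partial_\nu f$ to the left, where it completes $\A f$. By \eqref{eq:p},
\begin{equation}\label{eq:rellich}
-\langle\A f,2X\cdot Df\rangle\le C\|Df\|^2-r\int_\Gamma(\partial_\nu f)^2\dd S.
\end{equation}

Next, $\A\varphi=n+b$, where $b$ vanishes in $\Omega$ and is continuous on $\Gamma$. Choose $b_\alpha\in C^1(\Gamma)$ with $|b-b_\alpha|\le\alpha$ on $\Gamma$. Replacing $b$ by $b_\alpha$ and integrating by parts on $\Gamma$, we get
\begin{multline*}
-\langle\A f,(\A\varphi)f\rangle\le n\|Df\|^2+\alpha\|\A f\|\\
+\int_\Gamma\big(b_\alpha|Df|^2+fDb_\alpha\cdot Df+b_\alpha f\partial_\nu f\big)\dd S.
\end{multline*}
By Young's inequality, the integral is at most
\[
\big(2+\max_\Gamma|b|\big)\|Df\|^2+r\int_\Gamma(\partial_\nu f)^2\dd S+C_\alpha.
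\]
Adding \eqref{eq:rellich} proves the lemma.
\end{proof}

Now fix
\[
k=C_0+3+\frac2r\max_\Gamma|Dp|^2,\qquad W=k\varphi-|X|^2=(k-2)\varphi+p^2.
\]
In particular, $\varphi\le W\le k\varphi$.

\begin{lemma}\label{lem:W}
Every $f\in\mathbb{H}^2$ satisfies $\langle f,\B f\rangle=0$ and $\langle Wf,\B f\rangle\le-\frac rk\langle Wf,f\rangle$.
\end{lemma}

\begin{proof}
We have $f\B f=\dv(f^2X)$ in $\Omega$ and $f\B f=\dv_\Gamma(f^2X)-pf^2$ on $\Gamma$. The divergence theorem gives the first claim. On $\Gamma$, the function $W$ exceeds its limit from the interior by $p^2$. So the divergence theorem also gives
\[
-\langle Wf,\B f\rangle=\int_{\overline\Omega}\big(X\cdot DW+p^3\big)f^2\dd m.
\]
Since $p^3\ge rp^2$ and $|2pX\cdot Dp|\le\frac r2p^2+\frac2r|Dp|^2|X|^2$, the choice of $k$ yields
\[
X\cdot DW+p^3=(k-2)|X|^2+2pX\cdot Dp+p^3\ge\frac r2\big(|X|^2+p^2\big)=r\varphi\ge\frac rkW.\qedhere
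\]
\end{proof}

\subsection{Proof of the observation estimate}

We may assume that $U(T)\neq0$, so that $U(t)\ne0$ on $[0,T]$. Constants $s_0\ge1$ and $\ell\ge2$ will be fixed in Steps 2 and 3. Let $\sigma$ be any number with
\begin{equation}\label{eq:sigma}
\sigma\ge\max(s_0,1/T),\qquad\|U(T-1/\sigma)\|\le\e^{\sigma}\|U(T)\|.
\end{equation}

\smallskip
\noindent\textbf{Step 1. The weight as time variable.}
For $\sigma\le s\le\ell\sigma$ put
\[
t(s)=T-\frac1{ks}+\frac1{k\ell\sigma},\qquad F(s)=\e^{-s\varphi}U(t(s)),\qquad P=-s^{-2}\A+W.
\]
Then $T-1/\sigma<t(s)\le T$ and $t(\ell\sigma)=T$. By \eqref{eq:conj}, we have $kF'=-PF+s^{-1}\B F$. Define
\[
f=\frac F{\|F\|},\qquad\N=\langle Pf,f\rangle=s^{-2}\|Df\|^2+\langle Wf,f\rangle,\qquad Z=Pf-\N f.
\]
Since $\langle f,\B f\rangle=0$,
\begin{equation}\label{eq:flow}
k(\log\|F\|)'=-\N,\qquad kf'=-Z+s^{-1}\B f.
\end{equation}

\smallskip
\noindent\textbf{Step 2. Decay of the frequency.}
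The operator $P$ is symmetric, so $\N'=-2s^{-3}\|Df\|^2+2\langle Pf,f'\rangle$. Also $\langle Pf,Z\rangle=\|Z\|^2$, because $Z\perp f$. By \eqref{eq:flow} and Lemmas~\ref{lem:A} and~\ref{lem:W},
\begin{align*}
\frac{ks}2\N'&=-ks^{-2}\|Df\|^2-s\|Z\|^2-s^{-2}\langle\A f,\B f\rangle+\langle Wf,\B f\rangle\\
&\le-\frac rk\N-\|Z\|^2+\alpha s^{-2}\|\A f\|+C_\alpha s^{-2},
\end{align*}
where we used $k-C_0\ge1\ge r/k$ and $s\ge1$. The function $s^{-2}\A f=Wf-\N f-Z$ has norm at most $kR+\N+\|Z\|$, and $\alpha\|Z\|-\|Z\|^2\le\alpha$. Hence
\[
\frac{ks}2\N'\le-\Big(\frac rk-\alpha\Big)\N+\alpha(1+kR)+C_\alpha s^{-2}.
\]
Put $\eta=r^2/8$ and $\gamma=r/k^2$. Fix $\alpha\le r/(2k)$ small, and then $s_0$ large, so that the last two terms add up to at most $r\eta/(2k)$ for $s\ge s_0$. We obtain $s\N'\le-\gamma(\N-\eta)$, that is,
\begin{equation}\label{eq:mono}
s\mapsto s^\gamma\big(\N(s)-\eta\big)\quad\text{is nonincreasing on }[\sigma,\ell\sigma].
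\end{equation}
None of these constants depends on $\ell$.

\smallskip
\noindent\textbf{Step 3. Concentration in $\omega$.}
By \eqref{eq:sigma} and the monotonicity of $\|U(t)\|$,
\[
\|F(\sigma)\|\le\e^\sigma\|U(T)\|,\qquad\|F(2\sigma)\|\ge\e^{-2R\sigma}\|U(T)\|.
\]
The first equation in \eqref{eq:flow} and the mean value theorem give $s_1\in[\sigma,2\sigma]$ with $\N(s_1)\le k(1+2R)$. Fix $\ell\ge2$ such that $(2/\ell)^\gamma k(1+2R)\le\eta$. Then \eqref{eq:mono} gives $\N(\ell\sigma)\le2\eta$. Since $\varphi\le W$, at $s=\ell\sigma$ we have
\[
\int_{\overline\Omega}|x|^2f^2\dd m\le2\N(\ell\sigma)\le\frac{r^2}2.
\]
But $|x|\ge r$ on $\overline\Omega\setminus\omega$, so $\int_\omega f^2\dd x\ge\frac12$ by Chebyshev's inequality. With $K=\ell R$, it follows that
\begin{equation}\label{eq:key}
\|U(T)\|\le\e^{K\sigma}\|F(\ell\sigma)\|\le\sqrt2\,\e^{K\sigma}\|u(T)\|_{L^2(\omega)}.
\end{equation}

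The number $\sigma=s_0+1/T+\log(\|U(0)\|/\|U(T)\|)$ satisfies \eqref{eq:sigma}. For this value, \eqref{eq:key} reads
\[
\|U(T)\|^{1+K}\le\sqrt2\,\e^{Ks_0}\e^{K/T}\|u(T)\|_{L^2(\omega)}\|U(0)\|^K.
\]
This proves Theorem~\ref{thm:obs} with $\mu=\sqrt2\,\e^{Ks_0}$ and $\beta=1/(1+K)$.\qed

\section{Null approximate impulse controllability}\label{sec:control}

We use the notions of \cite[Section~4]{CEMZ}.

\begin{definition}
Call $h\in L^2(\omega)$ an \emph{$\varepsilon$-control} for $\Psi^0\in\mathbb{L}^2$ if the solution of \eqref{eq:control} satisfies $\|\Psi(T)\|\le\varepsilon\|\Psi^0\|$. The system is \emph{null approximate impulse controllable} at time $T$ if such a control exists for all $\varepsilon>0$ and all $\Psi^0$. The \emph{cost} is
\[
\mathcal{K}(T,\varepsilon)=\sup_{\|\Psi^0\|=1}\inf\big\{\|h\|_{L^2(\omega)}:h\text{ is an $\varepsilon$-control for }\Psi^0\big\}.
\]
\end{definition}

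\begin{proof}[Proof of Theorem~\ref{thm:control}]
Put $E=\e^{(T-\tau)\A}$ and $\kappa=\mu\,\e^{K/(T-\tau)}\varepsilon^{-\delta}$. The operator $G=\kappa^2E\mathds{1}_\omega E+\varepsilon^2I$ on $\mathbb{L}^2$ is bounded, self-adjoint and coercive, hence invertible. For every $z\in\mathbb{L}^2$, Theorem~\ref{thm:obs} at time $T-\tau$ gives
\begin{equation}\label{eq:dual}
\|Ez\|\le\big(\kappa\|\mathds{1}_\omega Ez\|\big)^\beta\big(\varepsilon\|z\|\big)^{1-\beta}\le\langle Gz,z\rangle^{1/2}.
\end{equation}
Take $z=G^{-1}\e^{T\A}\Psi^0$ and $h=-\kappa^2(Ez)_{|\omega}$. Then $\Psi(T)=\varepsilon^2z$ by \eqref{eq:mild}. By \eqref{eq:dual},
\[
\langle Gz,z\rangle=\langle\e^{\tau\A}\Psi^0,Ez\rangle\le\|\Psi^0\|\,\langle Gz,z\rangle^{1/2}.
\]
Therefore
\[
\kappa^{-2}\|h\|_{L^2(\omega)}^2+\varepsilon^{-2}\|\Psi(T)\|^2=\langle Gz,z\rangle\le\|\Psi^0\|^2.
\]
So $h$ is an $\varepsilon$-control of norm at most $\kappa\|\Psi^0\|$.
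\end{proof}

\section{Conclusions and Remarks}\label{sec:remarks}

Both theorems come from the monotonicity property \eqref{eq:mono}. The proof has two further consequences.

\begin{remark}
Convexity was used only for \eqref{eq:p}. The theorems therefore hold, with the same proof and a smaller $r$, in every bounded $C^2$ domain such that $(x-x_0)\cdot\nu(x)>0$ on $\Gamma$ for some $x_0\in\omega$. We do not treat general domains, for which see \cite{CEMZ2}.
\end{remark}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:obs}, let $V=(v,v_\Gamma)$ belong to the spectral subspace of $-\A$ for $[0,\lambda]$. Take $T=1$ and let $U$ be the solution in this subspace with $U(1)=V$. Then $\|U(1-1/\sigma)\|\le\e^{\lambda/\sigma}\|V\|$, so $\sigma=s_0+\sqrt\lambda$ satisfies \eqref{eq:sigma}. Estimate \eqref{eq:key} becomes the Lebeau--Robbiano type inequality
\[
\|V\|\le\mu\,\e^{K\sqrt\lambda}\|v\|_{L^2(\omega)}.
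\]
For the relation between such inequalities and observation at one time under Dirichlet conditions, see \cite[Section~2]{PWX}.
\end{remark}

\end{document}
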